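# Asymptotically Optimal Gaussian Noise for Private Continual Summation from Logarithmically Many Secret Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate private algorithms for streams keep hidden state, which lets later noise cancel earlier noise. For releasing the running sums of $T$ real inputs, the known near-optimal algorithms store at least logarithmically many real numbers per coordinate. This cost is an obstacle in private model training.

We show that $O(\log T)$ *bits* per coordinate suffice, in expectation and with high probability. We count the state retained between steps, with a free clock and exact real arithmetic inside a step. Within this budget we generate exactly Gaussian noise that gives $\mu$-Gaussian differential privacy with root-mean-square error $(\frac{\ln T}{\pi}+O(1))/\mu$. No data-independent Gaussian noise does better, apart from the $O(1)$ term. We do not bound the running time of this generator. Two others take $O(\log T)$ expected operations per step: one comes within any fixed factor $1+\xi$ of the leading constant, and one gives pure differential privacy with the error of the binary tree mechanism.

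For fixed $\epsilon$ and $\delta<1/2$, every $(\epsilon,\delta)$-private mechanism with error $T^{1/2-\Omega(1)}$ needs $\Omega(\log T)$ secret bits per coordinate, even with unlimited public memory.

## 1. Introduction

The type system of LightDP [1] divides a program's variables into two kinds. A variable of distance zero has the same value in two aligned executions and may be published. The others must in general stay secret. Its most interesting examples depend on secret variables that survive from one loop iteration to the next, such as the noisy threshold of Sparse Vector and the partial sum of SmartSum. Zhang and Kifer name the verification of further uses of hidden state as their first open challenge. We ask the matching quantitative question: *how much hidden state does an accurate private algorithm need?*

We study the task behind SmartSum, the continual release of running sums [2, 3]. Private training applies it to gradients [4], so every stored noise value costs another array the size of the model. The binary tree mechanism stores about $\log_2 T$ values and has a suboptimal leading constant. The square-root factorization [5] has the best constant, but its direct implementation stores $T$ values. Dvijotham et al. [6] and Andersson and Pagh [7] reduce this number by approximating the factorization with one that has a small linear recurrence.

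We instead keep the noise distribution and change how it is sampled. A real number that will next be used with fresh noise added need not be stored. A short random message can replace it, without any change in the joint law of the outputs. Privacy proofs for the ideal program, including randomness alignments, therefore carry over.

| Gaussian mechanism | $\mu\times{}$error | State per coordinate |
|---|---|---|
| Binary tree [2, 3] | $O(\log T)$ | $O(\log T)$ reals |
| Square root [5] | $\frac{\ln T}{\pi}+O(1)$ | $T$ reals |
| Dvijotham et al. [6] | $(1+o(1))\frac{\ln T}{\pi}$ | $\tilde O(\log T)$ reals |
| Dvijotham et al. [6] | $\frac{\ln T}{\pi}+O(1)$ | $O(\log^2T)$ reals |
| This paper | $\frac{\ln T}{\pi}+O(1)$ | $O(\log T)$ bits |

With words of $\Theta(\log T)$ bits, the last row is a constant number of words. Our contributions are:

1. a transformation that removes reals from the state of a noise-generating program and preserves its output distribution exactly (Sections 3 and 4);
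2. exact generators, with $O(\log T)$ bits of state, for stationary Gaussian noise on a cycle with a smooth power-law spectrum of exponent in $(0,2)$ (Section 5);
3. the three summation mechanisms described in the abstract (Sections 6.1–6.3);
4. a lower bound showing that their state has the optimal order of size (Section 6.4).

## 2. Preliminaries and Illustrating Example

### 2.1 Streaming Mechanisms

A *streaming mechanism* receives $x_1,\dots,x_T\in\mathbb R^d$, where $T\ge2$. At step $t$ it sees $t$, the input $x_t$, everything published so far, and a secret state $S_{t-1}$. It samples a value $Y_t$ to publish and a new state $S_t$, and erases everything else.

For each $t$, states are binary strings from a prefix-free set, and $S_0$ is empty. Within a step the mechanism may sample and compute with reals, as LightDP programs do. We do not charge for this workspace, which can be reused across coordinates.

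The *error* of a mechanism is the root-mean-square error of its estimate of $x_1+\dots+x_t$, maximized over inputs, times and coordinates.

A *generator* samples $(S_t,Z_t)$, with $Z_t$ real, from $t$ and $S_{t-1}$ alone. Our mechanisms run one independent generator per coordinate, publish $Y_t=x_t+\sigma Z_t$, and use the estimate $Y_1+\dots+Y_t$.

**Definition 1 (Light generator).** A family of generators, one for each $T$, is *light* if there is a constant $c$ with $\mathbb E\exp(|S_t|/c)\le T^c$ for all $t\le T$.

Then $\mathbb E|S_t|\le c^2\ln T$. By Markov's inequality, with probability $1-\beta$ the $d$ copies together never hold more than
$$c^2d\ln T+c\ln(T/\beta)\quad\text{bits.}\tag{1}$$

### 2.2 Differential Privacy

Two streams are *adjacent* if they differ at one step, by a vector of norm at most 1. We use the $\ell_2$ norm for Gaussian noise and the $\ell_1$ norm for Laplace noise. A mechanism is $(\epsilon,\delta)$-private if the laws $P,P'$ of $Y$ on adjacent streams satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. The case $\delta=0$ is *pure* privacy.

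A mechanism is $\mu$-Gaussian private ($\mu$-GDP) if $P$ and $P'$ are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ [8]. The pair $N(0,\Sigma)$, $N(v,\Sigma)$ has parameter $\mu=(v^\top\Sigma^{-1}v)^{1/2}$.

If a hard memory limit is required, one can halt when (1) is exceeded. This turns $(\epsilon,\delta)$-privacy into $(\epsilon,\delta+(1+e^\epsilon)\beta)$-privacy.

### 2.3 The Tree Mechanism

Take a binary tree of depth $L=\lceil\log_2T\rceil$ whose leaves are the time steps. Put an independent standard Laplace variable on every edge, and let $n_t$ be the sum along the path to leaf $t$. Release $x_1+\dots+x_t+\sigma n_t$.

**Aligning randomness.** Changing $x_s$ by $\Delta$ changes every running sum from time $s$ onward by $\Delta$. These leaves form a disjoint union of at most $L+1$ proper subtrees. Shifting the noise on the edge above each subtree by $-\Delta/\sigma$ restores all outputs.

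**Counting privacy cost.** The alignment costs at most $(L+1)|\Delta|/\sigma$. So $\sigma=(L+1)/\epsilon$ gives pure $\epsilon$-privacy.

**Failure of rounding.** The program retains about $L$ reals, and the alignment shifts them by arbitrary real amounts. If all noise is rounded to a grid, the outputs reveal the data modulo that grid. One can round the data too, but keeping the accumulated rounding error small takes a grid spacing near $T^{-1/2}$. That gives $\Theta(\log^2T)$ bits in total.

### 2.4 Our Approach

Suppose a node has value $a$, and its right child will later need $a+\eta$. We write the density of $a+\eta$ as a mixture of uniform densities on dyadic intervals and split the sampling command in two:

```
now:    I := Interval(a);   erase a
later:  y := Uniform(I)
```

The value $y$ has exactly the conditional law of $a+\eta$. The interval $I$ typically has constant width, so a constant number of bits locates it relative to the previously stored interval. This handles trees. For the optimal constant we use a denser network, whose many weak connections almost always store nothing.

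**Theorem 1 (Main theorem).** *There are light generators giving each of the following mechanisms, for all $d$, all $\mu,\epsilon>0$ and all real inputs.*

* **(a)** *A $\mu$-GDP mechanism with exactly Gaussian noise and error at most $(\frac{\ln T}{\pi}+O(1))/\mu$.*
* **(b)** *For each fixed $\xi>0$, a $\mu$-GDP mechanism with error at most $((1+\xi)\frac{\ln T}{\pi}+O_\xi(1))/\mu$. It takes $O_\xi(\log T)$ expected operations per step and coordinate. Its constant in Definition 1 depends on $\xi$.*
* **(c)** *A purely $\epsilon$-private mechanism with error $O(\log^{3/2}T/\epsilon)$. In each coordinate, its expected maximum error over all times is $O(\log^2T/\epsilon)$. It takes $O(\log T)$ expected operations per step and coordinate.*

Operations include real arithmetic, floors, density evaluations and standard samples.

## 3. Noise Networks: A Language for Correlated Noise

### 3.1 Syntax and Semantics

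A *noise network* is a finite directed acyclic graph, possibly with parallel edges. Each node has a *time* in $\{1,\dots,T\}$ and its own independent randomness. From that randomness and the numbers it receives, a node computes a real $x_e$ for each outgoing edge $e$. The edge delivers
$$y_e=x_e+s_e\eta_e.$$
Here the *scale* $s_e>0$ is a constant, and the $\eta_e$ are independent standard Gaussian or Laplace variables. For each $t$, one node of time $t$ also computes an output $n_t$. Edges may point backward in time.

### 3.2 Splitting Rules

A *split* of an edge writes the density of $y_e$ given $x_e=x$ as a countable mixture $\sum_m\pi_m(x)q_m(y)$, where the densities $q_m$ do not depend on $x$. The sender draws a *message* $M_e$ from $\pi(x_e)$. The receiver draws $y_e$ from $q_{M_e}$. This leaves the law of the network unchanged.

Our basic split is the dyadic decomposition of Li and El Gamal [9]. An *interval of depth* $r\ge0$ is a set $[k2^{-r},(k+1)2^{-r})$ with $k\in\mathbb Z$.

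**Lemma 1 (Intervals).** *Let $f\ge0$ be continuous and integrable, with total variation at most 2. Then $f=\sum_I w_I\mathbf 1_I/|I|$ for weights $w_I\ge0$. The intervals of depth greater than $r$ have total weight at most $2^{1-r}$.*

*Proof.* Let $f_r(y)$ be the infimum of $f$ on the depth-$r$ interval containing $y$, and put $f_{-1}=0$. For $I$ of depth $r$, let $w_I=\int_I(f_r-f_{r-1})$. Continuity gives $f_r\uparrow f$, which proves the decomposition. The weight beyond depth $r$ is $\int(f-f_r)$, which is at most $2^{-r}$ times the total variation. ∎

**Interval rule.** Apply Lemma 1 to the density of $y_e/s_e$. The message is an interval of some depth $r_e$, and $\mathbb E[2^{r_e/2}\mid x_e]=O(1)$. It consists of two parts:

* the *integer part* $\lfloor y_e/s_e\rfloor$;
* the *tail*, which gives $r_e$ in unary followed by $r_e$ binary digits, for $2r_e+1$ bits in all.

We write integers $k$ in a prefix-free code of length $O(\log(2+|k|))$.

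To sample the message, draw a uniform point under the graph of the density. Then take the interval of least depth that contains its abscissa and on which the density stays above its height. The density is unimodal, so only endpoints need checking. This takes $O(1)$ expected operations.

**Weak rule.** This rule is for a Gaussian edge and has a threshold $\tau\in(0,1]$. Let $\varphi$ be the standard normal density, $u=x_e/s_e$, and $q(y)=\varphi(|y|+\tau)$.

* If $|u|\le\tau$, then $q\le\varphi(\cdot-u)$. Send the message *null* with probability $\int q\ge1-\tau$. On receiving null, draw $y_e/s_e$ with density proportional to $q$. Decompose the remainder $\varphi(\cdot-u)-q$ by Lemma 1.
* If $|u|>\tau$, use the interval rule.

The remainder has total variation at most $4\varphi(0)<2$. Setting $r_e=0$ for null, we again have $\mathbb E[2^{r_e/2}\mid x_e]=O(1)$.

## 4. Soundness

An edge *crosses* $t$ if exactly one of its ends has time at most $t$. Let $M^{(t)}$ be the tuple of messages on these edges.

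**Lemma 2 (Faithfulness).** *For any network whose edges are all split, some generator has state $M^{(t)}$ after step $t$ and outputs $(n_1,\dots,n_T)$ with exactly the network's law. If no edge points backward in time, step $t$ simply executes the nodes of time $t$.*

*Proof.* Assign to each node its own randomness and the values $y_e$ it receives. The joint law of these variables and the messages is a product with one factor per node. The factor of a node is the law of its randomness, times
$$\prod_{e\text{ incoming}}q_{M_e}(y_e)\prod_{e\text{ outgoing}}\pi_{M_e}(x_e).$$
Different factors share only messages.

Call a variable *left* if it belongs to a node of time at most $t$ or is a message between two such nodes. Define *right* variables in the same way for times greater than $t$. Given $M^{(t)}$, the left and right variables are independent.

All states and outputs up to time $t$ are functions of $M^{(t)}$ and the left variables. The pair $(M^{(t+1)},n_{t+1})$ is a function of $M^{(t)}$ and the right variables. Its law given the whole history therefore depends only on $M^{(t)}$. Use this conditional law as step $t+1$. When no edge points backward, executing the nodes in topological order samples from it. ∎

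A generator for $n_t$ supplies noise for the running sums. The next lemma converts it into noise for the individual inputs, so that no exact sum of the data has to be stored.

**Lemma 3 (Differencing).** *Suppose a light generator outputs $n_1,\dots,n_T$, with $\mathbb E|n_t|\le T^{O(1)}$. Then another light generator outputs $Z_1,\dots,Z_T$ with*
$$Z_1+\dots+Z_t=n_t+w_t,$$
*where $w$ is a centered Gaussian process independent of $n$ and $\operatorname{Var}w_t\le1$. It takes $O(\log T)$ additional expected operations per step.*

*Proof.* After producing $n_t$, split the sample $y_t=n_t+T^{-1/2}\eta_t$ by the interval rule, with $\eta_t$ standard normal. Store the message. At the next step draw $y_t$ and output $Z_{t+1}=n_{t+1}-y_t$. Start with $Z_1=n_1$. Then $w_t=-T^{-1/2}\sum_{i<t}\eta_i$.

The message has $2r+O(\log(2+\sqrt T|n_t|+|\eta_t|))$ bits, where $r$ is its depth. For a large constant $c$, the Cauchy–Schwarz inequality bounds $\mathbb E\exp(\text{length}/c)$ by $T^{O(1)}$. A second application combines this message with the original state. ∎

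Publishing $x_t+\sigma Z_t$ is a post-processing of publishing $x_1+\dots+x_t+\sigma n_t$. So it is at least as private, and it adds at most $\sigma^2$ to each variance.

## 5. Exact Generation of Power-Law Noise

A centered Gaussian vector $a$ on the cycle $\mathbb Z_n$ has *spectrum* $F$ if
$$\operatorname{Cov}(a_k,a_{k'})=\frac1n\sum_\theta F(\theta)e^{\mathrm i\theta(k-k')},\qquad \theta\in\tfrac{2\pi}{n}\mathbb Z\cap(-\pi,\pi].$$
We write $\hat a(\theta)=\sum_ka_ke^{-\mathrm i\theta k}$ and $(\nabla a)_k=a_{k+1}-a_k$.

**Theorem 2 (Power-law noise).** *Let $0<\gamma<2$. Let $F$ be even, $2\pi$-periodic and smooth away from multiples of $2\pi$. Suppose that for $0<|\theta|\le\pi$ and all $k\ge0$,*
$$F(\theta)\ge c_0|\theta|^{-\gamma},\qquad |F^{(k)}(\theta)|\le C_k|\theta|^{-\gamma-k},$$
*with $c_0>0$. For $N=2^L\ge2$, set $F(0)=N^\gamma$. Then a light generator with horizon $N$ outputs, in order, exactly the Gaussian vector on $\mathbb Z_N$ with spectrum $F$.*

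Constants in this section and in Appendix A depend only on $\gamma$, $c_0$ and the $C_k$. We decompose the noise into levels, realize the levels as a network, and then bound the messages.

### 5.1 Decomposing the Noise

Level $j\in\{0,\dots,L\}$ is a vector $a_j$ on a cycle of length $N_j=N/2^j$.

**Interpolation.** Fix a smooth even periodic function $\chi$ with values in $[0,1]$, equal to 1 for $|\theta|\le\pi/4$ and to 0 for $\pi/2\le|\theta|\le\pi$. Define a map $U$ from one level to the next finer one by
$$\widehat{Ua}(\theta)=2\chi(\theta)\,\hat a(2\theta).$$
Since $\chi(\theta)\chi(\theta+\pi)=0$, distinct Fourier coefficients remain uncorrelated. Thus if $a$ has spectrum $G$, then $Ua$ has spectrum $2\chi(\theta)^2G(2\theta)$.

**The spectra.** Put $G_j(\theta)=2^{-j\gamma}F(\theta/2^j)$. These functions obey the assumed bounds uniformly in $j$, and $G_j(\theta)=2^\gamma G_{j+1}(2\theta)$.

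Choose $\kappa\in(0,1)$ with $G_j\ge2\kappa$ on $0<|\theta|\le\pi$. Let $\psi$ be a smooth even cutoff with values in $[0,1]$, equal to 1 for $|\theta|\le\pi/2$ and to 0 near $\pm\pi$. For $0<|\theta|\le\pi$ define
$$F_0=F,\qquad F_j=\kappa+\psi\cdot(G_j-2\kappa)\quad(j\ge1),$$
$$R_j(\theta)=F_j(\theta)-2^\gamma\chi(\theta)^2F_{j+1}(2\theta).\tag{2}$$
For $j\ge1$ we have $\kappa\le F_j\le G_j-\kappa$, with equality on the right when $|\theta|\le\pi/2$. Hence:

* for $0<|\theta|\le\pi/4$, $R_j$ is the constant $(2^\gamma-1)\kappa$ if $j\ge1$, and $2^\gamma\kappa$ if $j=0$;
* for $\pi/4\le|\theta|\le\pi/2$, $R_j\ge(2^\gamma-1)\kappa$;
* for $\pi/2\le|\theta|\le\pi$, $R_j=F_j\ge\kappa$.

So $R_j$ extends to a smooth periodic function. It is bounded below by a positive constant, and each derivative is bounded, uniformly in $j$. Equation (2) also holds at $\theta=0$ if we set $F_j(0)=N_j^\gamma-\kappa$ for $j\ge1$.

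**The recursion.** Let $\lambda=2^{(\gamma-1)/2}$. Take $a_L\sim N(0,1-\kappa)$ and
$$a_j=\lambda Ua_{j+1}+b_j,\tag{3}$$
where the $b_j$ have spectra $R_j$ and are independent of each other and of $a_L$. By (2) and downward induction, $a_j$ has spectrum $F_j$. In particular, $a_0$ is the required vector.

### 5.2 Building the Network

Entries of $a_j$ can have large variance, while their differences do not. We therefore arrange for long edges to carry only differences and fresh samples.

**Passing to differences.** Extend vectors periodically. Then $(Ua)_k=\sum_{m\in\mathbb Z}p(k-2m)a_m$, where $p$ is the sequence of Fourier coefficients of $2\chi$. It decays faster than any power, and
$$\sum_mp(k-2m)=\chi(0)\pm\chi(\pi)=1.$$
Put $w(r)=\sum_{i\ge1}\big(p(r-2i)-\mathbf 1[r-2i\in\{0,1\}]\big)$. By the last identity, $w$ also decays faster than any power in both directions. Summation by parts gives
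$$U=P+W\nabla,\qquad (Pa)_k=a_{\lfloor k/2\rfloor},\qquad (Wz)_k=\sum_mw(k-2m)z_m.\tag{4}$$

**Reserving noise for the edges.** Identify $R_j$ with its convolution operator. For a small constant $\nu>0$, define
$$K_j=\big(R_j-2\nu^2\lambda^2WW^\top-8\nu^2I\big)^{1/2}.\tag{5}$$
On $\mathbb Z$, the operator in parentheses commutes with translation by 2, so it has a $2\times2$ matrix symbol. The symbol is uniformly smooth, and it is uniformly positive definite when $\nu$ is small. Its positive square root is therefore uniformly smooth too. It follows that the entries of $K_j$ decay faster than any power of the distance from the diagonal, uniformly in $j$.

Reducing modulo the even number $N_j$ amounts to sampling the symbols. Hence (5) and the decay estimates also hold on the cycle, with cyclic distance.

**Nodes and edges.** There is a node for each entry $a_{j,k}$, and two kinds of auxiliary node.

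* For $j<L$, the node $g_{j,m}$ draws a standard normal.
* For $j\ge1$, the node $D_{j,m}$ receives $a_{j,m+1}$ and $a_{j,m}$ over two edges of scale $\nu$ and subtracts the second from the first.

For $j<L$, the node $a_{j,k}$ adds up the following terms:

1. $\lambda a_{j+1,\lfloor k/2\rfloor}$, received over an edge of scale $\nu$;
2. $\lambda W(k,m)D_{j+1,m}$ for each $m$, over an edge whose *length* $\ell$ is the cyclic distance from $2m$ to $k$;
3. $K_j(k,m)g_{j,m}$ for each $m$, over an edge whose length $\ell$ is the cyclic distance from $m$ to $k$;
4. its own Gaussian sample, whose variance is specified below.

Edges of kinds 2 and 3 are *weak* and have scale $\nu/(1+\ell)$. All others are *copy* edges. All edge noise is Gaussian.

The edges entering $a_{j,k}$ contribute noise of variance at most $\nu^2(1+4\sum_{\ell\ge0}(1+\ell)^{-2})<8\nu^2$. Term 4 brings this total to exactly $8\nu^2$.

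By (4), the vector $a_j-\lambda Ua_{j+1}$ consists of noise not used at higher levels. Its covariance is
$$2\nu^2\lambda^2WW^\top+K_jK_j^\top+8\nu^2I=R_j.$$
So the network realizes (3) exactly.

A node with subscripts $(j,k)$, where $0\le k<N_j$, gets time $k2^j+1$. The output is $n_t=a_{0,t-1}$. We split copy edges by the interval rule and weak edges by the weak rule, with threshold $\tau=(1+\ell)^{-7}$.

### 5.3 Bounding the State

**Lemma 4 (Message size).** *For each $t$, the tuple $M^{(t)}$ has a prefix-free encoding $S_t$ with $\mathbb E\exp(|S_t|/c)\le e^{O(L)}$, for a constant $c$.*

The proof is in Appendix A. Each level contributes a constant number of crossing copy edges, and their values are close to those on the level above. Many weak edges cross, but almost all of their messages are null. Theorem 2 follows from Lemmas 2 and 4.

## 6. Case Studies

### 6.1 Trees with Pure Privacy

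We treat a slightly more general tree, which Section 6.2 also uses. Fix an arity $b$ and let $L=\lceil\log_bT\rceil$. The root has value 0. An internal node with value $a$ draws an independent centered Gaussian vector $u\in\mathbb R^b$ from a fixed law, possibly zero. It sends $a+u_i$ to its $i$th child over an edge of scale 1, and the child takes the received number as its value. The output $n_t$ is the value of leaf $t$.

**Lemma 5 (Trees).** *This process has a light generator that takes $O(\log T)$ expected operations per step. The constants depend on $b$ and the law of $u$.*

*Proof.* Give each node the time of its first leaf, and split every edge by the interval rule. No edge points backward. The edges crossing $t$ are among the $bL$ edges that leave ancestors of leaf $t$, and their identities are determined by $t$.

List the crossing edges from the top down. Store each tail, and store each integer part as a difference from the preceding one, starting from 0.

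Let $J$ be the sum of $|u_i+\eta_e|$ over the $bL$ edges. A walk from the root can visit the listed children in order while using each edge at most twice. So the absolute differences sum to at most $bL+2J$, and
$$|S_t|=O\Big(L+J+\sum_er_e\Big).$$
Independence across nodes gives $\mathbb Ee^{J/2}\le e^{O(L)}$. Conditioning on the edges in topological order gives $\mathbb E\,2^{\sum_er_e/2}\le e^{O(L)}$. The Cauchy–Schwarz inequality now shows that the generator is light.

A step decodes the list, executes at most $L+1$ nodes, and encodes the new list. ∎

*Proof of Theorem 1(c).* Take $b=2$, $u=0$ and Laplace edges, and apply Lemma 3. With $\sigma=(L+1)/\epsilon$, the alignment of Section 2.3 proves privacy, since costs add over coordinates. The error is at most $\sigma\sqrt{2L+1}$.

Also $\mathbb Ee^{|n_t|/2}\le2(4/3)^L$, so $\mathbb E\max_t|n_t|=O(L)$. The walk in Lemma 3 has expected maximum $O(1)$. This gives the bound on the maximum error. ∎

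### 6.2 Trees with Gaussian Noise

*Proof of Theorem 1(b).* Let $A_b$ be the $b\times b$ lower triangular matrix of ones. Its square root $B$ is the lower triangular Toeplitz matrix with entries $f_k=4^{-k}\binom{2k}{k}$ [5]. Since $f_k^2\le1/(\pi k)$ for $k\ge1$, its rows and columns have squared norm at most $h=2+(\ln b)/\pi$.

Take $u\sim N(0,BB^\top)$ and Gaussian edges. Then $\operatorname{Var}n_t\le L(h+1)$.

To shift all leaves from $s$ onward by 1, shift the vector $u$ at each ancestor of leaf $s$ by the indicator $v$ of a suffix of its children. Each nonzero $v$ is a column of $A_b$, so $\|B^{-1}v\|^2\le h$. Squared costs add over levels and coordinates. Thus $\sigma=\sqrt{Lh}/\mu$ gives $\mu$-GDP.

After Lemma 3, the error is at most
$$\frac{L(h+1)+1}{\mu}\le\frac1\mu\left(\Big(1+\frac{3\pi}{\ln b}\Big)\frac{\ln T}{\pi}+O(\ln b)\right).$$
Choose $b$ with $\ln b\ge3\pi/\xi$. ∎

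### 6.3 The Optimal Constant

*Proof of Theorem 1(a).* Let $N$ be the power of two in $[2T,4T)$. Apply Theorem 2 with $\gamma=1$ and $F(\theta)=1/|1-e^{\mathrm i\theta}|$, and use the first $T$ outputs. Let $\Sigma$ be the covariance on $\mathbb Z_N$. Since $F(\theta)=1/|\theta|+O(1)$ for $\theta\ne0$,
$$\operatorname{Var}n_t=\frac1N\sum_\theta F(\theta)=\frac{\ln N}{\pi}+O(1).$$

Consider a change at position $s\in\{0,\dots,T-1\}$. We may choose the alignment freely on the unused positions. Let $v_k=0$ for $k<s$ and $v_k=1$ for $s\le k<N/2$, and let $v$ then decrease linearly to $v_{N-1}=0$. Cyclically,
$$v_k-v_{k-1}=\mathbf 1[k=s]-\tfrac2N\mathbf 1[k\ge N/2].$$

For $\theta=2\pi m/N\ne0$ we have $F(\theta)\le N/(4|m|)$. The Fourier transform of the second term is therefore at most $1/|m|$ in absolute value. Hence $|\hat v(\theta)|\le(1+1/|m|)F(\theta)$. Also $|\hat v(0)|\le N=F(0)$. It follows that
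$$v^\top\Sigma^{-1}v=\frac1N\sum_\theta\frac{|\hat v(\theta)|^2}{F(\theta)}\le1+\frac1N\sum_{\theta\ne0}\Big(1+\frac3{|m|}\Big)F(\theta)=\frac{\ln N}{\pi}+O(1).$$

Call this bound $H$, and take $\sigma=\sqrt H/\mu$. The mechanism is $\mu$-GDP. After Lemma 3 its noise is still Gaussian, and its error is at most
$$\sigma\sqrt{\operatorname{Var}n_t+1}=\Big(\frac{\ln T}{\pi}+O(1)\Big)\Big/\mu.\qquad∎$$

**Optimality.** Mathias [10] proved that in every factorization $A_T=BC$, the largest row norm of $B$ times the largest column norm of $C$ is at least $\frac{\ln T}{\pi}-O(1)$.

Suppose that adding data-independent Gaussian noise of covariance $\Sigma$ to the running sums is $\mu$-GDP. Then the columns of $A_T$ lie in the range of $\Sigma$. Take $B=\Sigma^{1/2}$ and $C=\Sigma^{-1/2}A_T$, with the inverse taken on that range. The columns of $C$ have norm at most $\mu$. So the error is at least $(\frac{\ln T}{\pi}-O(1))/\mu$, whatever the memory.

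### 6.4 Logarithmic State Is Necessary

The lower bound covers all streaming mechanisms, including those that store data and consult everything they have published.

**Theorem 3 (Lower bound).** *Consider a streaming mechanism on inputs $x_t\in[0,1]^d$ that is $(\epsilon,\delta)$-private under changes to a single entry. Suppose its estimate of the final sum has root-mean-square error at most $\alpha$ in each coordinate, where $0<\alpha\le\sqrt T$. Then on some input,*
$$\frac1T\sum_{t=1}^T\mathbb E|S_t|\ \ge\ \frac d{\ln2}\Big((1-2\delta)\ln\big\lfloor\sqrt T/\alpha\big\rfloor-\epsilon-3\Big).$$

The proof is in Appendix B. For fixed privacy parameters, the expected state size $O(d\log T)$ in Theorem 1 is therefore optimal up to a constant factor.

## 7. Related Work

**Memory for correlated noise.** The closest work is that of Dvijotham et al. [6] and Andersson and Pagh [7], who count real registers in linear algorithms. Our samplers are nonlinear, although their outputs have the law of a linear mechanism.

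The tree in Section 6.2 follows the recursive idea of [6]; the new part is its representation in $O(\log T)$ bits. Circulant constructions that attain the constant $1/\pi$ go back to Mathias [10].

On integer data, discrete noise already shortens each tree register to $O(\log\log T)$ bits for fixed privacy parameters. That leaves a factor $\log\log T$ and a suboptimal constant. Regenerating noise from a pseudorandom seed also saves memory, but gives only computational privacy.

**Exact simulation.** Lemma 1 is the dyadic decomposition of Li and El Gamal [9]. Deferring the low-order digits of a sample is familiar from exact samplers such as Karney's [11]. The weak rule is a minorization of the kind used in Markov chain splitting [12]. Multiscale synthesis of $1/f$ noise is classical; see Wornell [13].

In privacy, exact simulation has been used to reduce communication [14], and dithering to reduce private randomness [15]. To our knowledge, Theorem 2 and its consequence for the memory of private summation are new.

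**Lower bounds.** Bairaktari, Dahl and Larsen [16] and Harrison and Leeman [17] show that the order of the maximum error in Theorem 1(c) is optimal for fixed $\epsilon<1$. Dinur et al. [18] and Epasto, Lyu and Manurangsi [19] prove space lower bounds for other private problems. Our lower bound uses the principle that private transcripts carry little information about each input [20].

## 8. Conclusions and Future Work

The secret state needed for accurate private summation of real inputs is $\Theta(\log T)$ bits per coordinate, for fixed privacy parameters. That amount already supports the best leading error constant available to Gaussian noise. The transformation preserves distributions exactly, so a program can be verified over the reals and have its state compressed afterwards.

Three limitations remain. The generator in Theorem 1(a) is defined through conditional distributions, and we have no efficient sampler for them. The constants in Theorem 1(b) grow exponentially in $1/\xi$, and we have not evaluated an implementation. Finally, the state has random length, and imposing a hard limit introduces a small $\delta$. We leave open whether pure privacy can attain optimal error with a worst-case bound of $O(\log T)$ bits.

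## Appendix A. Proof of Lemma 4

**A Gaussian estimate.** Let $\Xi$ be the vector consisting of:

* the independent standard normals that drive the network;
* the top value $a_L$ and all $D_{j,m}$;
* all entries of the horizontal differences $\nabla a_j$;
* all entries of the vertical differences $a_j-\lambda Pa_{j+1}$.

We claim that its covariance has operator norm $O(1)$.

Parseval's identity gives $\|U\|\le\sqrt2$. Vectors in the range of $U^r$ have frequencies $|\theta|\le\pi2^{-r}$, so $\|\nabla U^r\|\le\pi2^{-r/2}$. Writing $b_L=a_L$, equation (3) gives
$$\|\nabla a_j\|\le\pi\sum_{r=0}^{L-j}(\lambda/\sqrt2)^r\|b_{j+r}\|.$$
Since $\gamma<2$, we have $\lambda<\sqrt2$. Young's convolution inequality then yields $\sum_j\|\nabla a_j\|^2=O(\sum_j\|b_j\|^2)$.

Each $b_j$ is a linear image of its own group of driving normals, under a map of norm $O(1)$. The vertical difference equals $\lambda W\nabla a_{j+1}+b_j$, and $D_j$ equals $\nabla a_j$ plus edge noise. So the map from the driving normals to $\Xi$ has bounded norm, which proves the claim.

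Consequently there is a constant $c_1>0$ such that, for all weights $0\le\omega_v\le c_1$,
$$\mathbb E\exp\Big(\sum_v\omega_v\Xi_v^2\Big)\le\exp\Big(O\Big(\sum_v\omega_v\Big)\Big).\tag{6}$$
To see this, diagonalize the quadratic form and use $(1-2x)^{-1/2}\le e^{2x}$ for $0\le x\le1/4$.

**Crossing edges.** Place a node with subscripts $(j,k)$ at position $k2^j$ on $\mathbb Z_N$. A crossing edge must span the gap after position $t-1$ or the gap after position $N-1$.

Thus $O(1+\ell)$ weak edges of length $\ell$ into each level cross, as do $O(1)$ copy edges per level. The source of a crossing copy edge is $a_{j,k}$ with $k\equiv k_j$ or $k_j+1$, where $k_j=\lfloor i/2^j\rfloor$ for one of the two positions $i\in\{t-1,N-1\}$.

**The encoding.** A description of $M^{(t)}$ has three parts.

1. For each of the two positions, it lists integers $A_L,\dots,A_0$, called *anchors*. The anchor $A_L$ is written directly. Each other $A_j$ is written as an offset from $\lfloor\lambda A_{j+1}\rfloor$.
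2. For each crossing copy edge, it gives the tail and the integer part. If the edge sends $\rho\,a_{j,k}$, with $\rho\in\{1,\lambda\}$, the integer part is written as an offset from $\lfloor\rho A_j/\nu\rfloor$, using the anchor of the corresponding position.
3. For each level, it lists the crossing weak edges whose messages are not null, followed by a stop bit. An entry has a continuation bit, the rank of the edge among that level's crossing weak edges in order of length, the tail and the integer part.

This format is prefix-free. Let $S_t$ be the first among the shortest descriptions of $M^{(t)}$. To bound its length, we may take $A_j=\lfloor a_{j,k_j}\rfloor$.

An anchor offset is then a vertical difference plus $O(1)$. An offset in part 2 is $O(1+|(\nabla a_j)_{k_j}|+|\eta_e|)$. The anchors, offsets and stop bits therefore take at most
$$V=C\sum_{v\in\mathcal V}(1+\Xi_v^2)$$
bits, where $C$ is a constant and $\mathcal V$ is a set of $O(L)$ coordinates determined by $t$.

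For a crossing copy edge, let $B_e=2r_e+1$. For a crossing weak edge, let $B_e$ be the length of its entry, or zero if its message is null. Then
$$|S_t|\le V+\sum_eB_e.$$

**The cost of one edge.** Consider a weak edge of length $\ell$ whose source has value $z$. This value is a coordinate of $\Xi$. Given $z$, we have $y_e/s_e\sim N(\rho_ez,1)$. The weights decay faster than any power, so $|\rho_e|=O(\tau^2)$, where $\tau=(1+\ell)^{-7}$. Hence
$$\Pr[\text{not null}\mid z]\le\tau+\rho_e^2z^2/\tau^2=O\big((1+\ell)^{-7}(1+z^2)\big).$$

The rank of the edge is $O((1+\ell)^2)$, so
$$B_e=O\big(\ln(2+\ell)+r_e+\ln(2+|y_e/s_e|)\big).$$
For a sufficiently small constant $\zeta>0$, this gives
$$e^{2\zeta B_e}\le(2+\ell)\,2^{r_e/4}\,(2+|y_e/s_e|)^{1/2}.$$
By Cauchy–Schwarz, the right side has conditional mean $O((1+\ell)(1+z^2))$. Applying Cauchy–Schwarz again, on the event that the message is not null, we obtain
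$$\mathbb E[e^{\zeta B_e}\mid z]\le1+c_e(1+z^2)\le\exp\big(c_e(1+z^2)\big),\qquad c_e=O((1+\ell)^{-3}).\tag{7}$$
Write $z_e$ for this source value. For a copy edge, (7) holds with $z_e=0$ and $c_e=O(1)$.

The $c_e$ sum to $O(1)$ over the crossing edges of one level, and so to $O(L)$ overall. They also sum to $O(1)$ over the weak edges leaving any one node.

**Combining the edges.** Put $Q=\sum_ec_e(1+z_e^2)$, summed over crossing edges. Generate the network in topological order. Bound (7) holds conditionally on everything generated before the message on $e$.

For $0<\vartheta\le1$, Jensen's inequality gives (7) with $\zeta$ and $c_e$ both multiplied by $\vartheta$. Successive conditioning then yields
$$\mathbb E\exp\Big(\vartheta\zeta\sum_eB_e-\vartheta Q\Big)\le1.$$
By Cauchy–Schwarz,
$$\mathbb E\exp(\vartheta\zeta|S_t|/2)\le\big(\mathbb E\exp(\vartheta(Q+\zeta V))\big)^{1/2}.$$

The quantity $Q+\zeta V$ is $O(L)$ plus a diagonal quadratic form in $\Xi$. Each coefficient of this form is $O(1)$, and the coefficients sum to $O(L)$. For a small enough constant $\vartheta$, estimate (6) bounds the right side by $e^{O(L)}$. ∎

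## Appendix B. Proof of Theorem 3

Let $q=\lfloor\sqrt T/\alpha\rfloor$. Draw the $Td$ entries of the input $X$ independently and uniformly from $\{0,1/q,\dots,(q-1)/q\}$. Write $S=(S_1,\dots,S_T)$. Entropies are in nats.

**The transcript reveals little.** Fix all entries but one. Let $P_x$ be the law of $Y$ when that entry equals $x$, and let $\bar P$ be the average of these $q$ laws. Privacy gives $P_x(E)\le e^\epsilon\bar P(E)+\delta$.

For $E=\{dP_x/d\bar P>2e^\epsilon\}$, this implies $P_x(E)\le P_x(E)/2+\delta$, so $P_x(E)\le2\delta$. The density ratio never exceeds $q$. Therefore
$$\mathrm{KL}(P_x\,\|\,\bar P)\le\epsilon+\ln2+2\delta\ln q.$$
The chain rule, with each entry conditioned on all the others, gives
$$H(X\mid Y)\ge Td\big((1-2\delta)\ln q-\epsilon-\ln2\big).$$

**The states reveal almost everything.** Given the history, the law of $(X_t,S_t,Y_t)$ depends only on $(S_{t-1},Y_{<t})$. We can therefore generate $(S,Y)$ first and then draw each $X_t$ independently from its law given $(S_{t-1},S_t,Y_{\le t})$. For every coordinate $i$, it follows that
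$$\sum_t\mathbb E\operatorname{Var}(X_{t,i}\mid S,Y)=\mathbb E\operatorname{Var}\Big(\sum_tX_{t,i}\,\Big|\,S,Y\Big)\le\alpha^2.$$

An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Apply this to $qX_{t,i}$, and use concavity together with $q^2\alpha^2/T\le1$. This gives $H(X\mid S,Y)\le1.5\,Td$.

Subtracting the two bounds,
$$\sum_tH(S_t)\ge I(X;S\mid Y)\ge Td\big((1-2\delta)\ln q-\epsilon-3\big).$$
The states are prefix-free, so $H(S_t)\le(\ln2)\,\mathbb E|S_t|$. The claimed bound holds on average over $X$, and hence for some input. ∎
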